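# STEIN ESTIMATION AND THE BOOTSTRAP UNDER AN ARBITRARY COMPACT GROUP

Claude

*Autonomous unpublished manuscript*

In the $N(\xi,I)$ model of high dimension $q$, under quadratic loss, the Stein estimator does nearly as well as the best orthogonally equivariant estimator that is told the orbit of $\xi$. We ask which other closed groups $G$ of orthogonal matrices allow such adaptation. Let $q\kappa_G$ be the least statistical dimension of a normal cone to an orbit of $G$. Letting $q\to\infty$, and requiring uniformity on every ball $|\xi|^2\le qc$, we prove:

- One estimator can be asymptotically minimax on all invariant star-shaped subsets of these balls if and only if $\kappa_G\to0$. The same condition is necessary and sufficient for matching every regular equivariant estimator.
- A parametric bootstrap can estimate the risks of all equivariant estimators with bounded Lipschitz constant and growth, simultaneously, if and only if $\kappa_G\to0$.
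- Suppose that $G$ is connected, or has $e^{O(q)}$ components. Then the best equivariant estimator itself, regular or not, can be matched if and only if generic orbits have codimension $o(q)$. It is matched by shifting the observation by the mean curvature vector of its orbit and projecting onto the normal cone.

*AMS subject classification:* Primary 62J07; secondary 62C20, 62F40, 22C05.

*Key words and phrases:* Equivariant, minimax, high dimension, compact group, normal cone, mean curvature, bootstrap.

## 1. Introduction.

Let $X$ have the $N(\xi,I)$ distribution on $R^q$. We measure risk, and restrict the signal, by

$$R_q(\hat\xi,\xi)=q^{-1}E_\xi|\hat\xi-\xi|^2,\qquad B_q(c)=\{\xi:|\xi|^2\le qc\}.\tag{1.1}$$

Beran's report *Stein estimation in high dimensions and the bootstrap*, which develops an argument of Stein (1956), explains shrinkage in three steps.

1. Once $|\xi|$ is fixed, the orthogonal group $O(q)$ acts transitively and a best equivariant estimator exists.
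2. As $q\to\infty$, the Stein estimator does equally well without knowing $|\xi|$. It is therefore asymptotically minimax on every $B_q(c)$.
3. Risks of regular equivariant estimators can be bootstrapped, provided the center of resampling has the correct length.

The first step makes sense for every closed subgroup $G$ of $O(q)$, with the orbit $G\xi$ in place of the length. The second has been studied one group at a time. For the group of all permutations it is the compound decision problem of Robbins (1951); see Greenshtein and Ritov (2009), Jiang and Zhang (2009), and Liang and Han (2025). Rotating a matrix on one side leads to the estimator of Efron and Morris (1972). Rotating it on both sides leads to singular value shrinkage (Gavish and Donoho 2017, Pourkamali and Macris 2024). For general groups, McCormack and Hoff (2021) propose estimating the orbit and substituting it into the best equivariant rule, and Wu, Weinstein and Blei (2025) derive empirical Bayes methods from symmetry assumptions. These papers give no criterion that decides, for an arbitrary $G$, whether the second and third steps can be carried out.

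We find such a criterion in the normal cones

$$K(x)=\{v:\langle v,gx\rangle\le\langle v,x\rangle\text{ for all }g\in G\}.\tag{1.2}$$

Whatever the true orbit, the best equivariant estimate lies in $K(X)$. If this cone is thin, the estimate can be learned from the data. If all the cones are thick, knowledge of the orbit saves a fixed fraction of the risk however strong the signal, which no estimator can do without that knowledge. There is no third case, because one thin cone, at any point, forces $K(X)$ to be thin on average under every $\xi\in B_q(c)$.

Section 2 proves these geometric facts. Section 3.1 gives an estimator, with a finite-sample oracle inequality, for every $G$. Section 3.2 gives a tuning-free estimator that attains the best equivariant risk whenever orbits have small codimension. Section 3.3 constructs the bootstrap. The characterization is Theorem 3.4, and the longer proofs are in Section 4.

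Several tools are borrowed. Cones like (1.2) are familiar from group-induced orderings (Eaton 1987), and statistical dimension is from Amelunxen, Lotz, McCoy and Tropp (2014). Splitting an observation with added noise, and regressing one replicate on another, are known empirical Bayes devices (Brown, Greenshtein and Ritov 2013; Ignatiadis, Saha, Sun and Muralidharan 2019). The estimator in Section 3.2 extends to all groups the isotonized eigenvalue correction that Stein (1975) proposed for covariance matrices. Our rates are uniform over groups and are much slower than those known in the classical special cases.

## 2. The Orbit Submodel.

Throughout, $G$ is a closed subgroup of $O(q)$, with Haar probability measure $dg$ and identity component $G^0$. The vectors $Z,Z',W$ are independent and standard normal. The letter $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The distance between two orbits is

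$$d(x,y)=\min_{g\in G}|x-gy|.$$

An estimator $\psi$ is *equivariant* if $\psi(gx)=g\psi(x)$ for all $g\in G$.

**2.1. Exact theory.** Suppose that $\xi$ is known to lie in $G\theta$. The posterior mean under the uniform prior on this orbit is

$$m_\theta(x)=\nabla\phi_\theta(x),\qquad \phi_\theta(x)=\log\int_G e^{\langle g\theta,x\rangle}dg.\tag{2.1}$$

The function $\phi_\theta$ is convex and invariant, and $|m_\theta|\le|\theta|$. Equivariant estimators have constant risk on the orbit. Hence $m_\theta$ is the best equivariant estimator at $\theta$, and it is minimax on $G\theta$ among all estimators. We write

$$r_G(\theta)=R_q(m_\theta,\theta).$$

Let $\Pi_x$ denote projection onto $K(x)$, so that $|\Pi_xw|=\sup\{\langle v,w\rangle:v\in K(x),|v|\le1\}$. Define

$$\kappa(x)=q^{-1}E|\Pi_xZ|^2,\qquad \kappa_G=\inf_x\kappa(x).\tag{2.2}$$

**LEMMA 2.1.** *For all $x,y,\theta\in R^q$:*

(i) *$K(x)$ is a closed convex cone that contains $x$ and meets every orbit. Also $K(tgx)=gK(x)$ for $t>0$ and $g\in G$.*

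(ii) *$m_\theta(x)\in K(x)$.*

(iii) *$|\Pi_x(y-x)|\le \operatorname{dist}(y,\operatorname{conv}Gx)\le d(x,y)$.*

PROOF. A point of an orbit that maximizes the inner product with $x$ belongs to $K(x)$. The rest of (i) is immediate. Convexity and invariance give $0=\phi_\theta(gx)-\phi_\theta(x)\ge\langle m_\theta(x),gx-x\rangle$, which is (ii). If $v\in K(x)$, $|v|\le1$ and $z\in\operatorname{conv}Gx$, then $\langle v,y-x\rangle\le\langle v,y-z\rangle\le|y-z|$. This is (iii). ∎

Each cone contains a ray, so $1/(2q)\le\kappa_G\le1$.

Let $\pi_\theta$ be the projection onto $\operatorname{conv}G\theta$. It is equivariant and 1-Lipschitz. The next bound is the usual one for constrained least squares (cf. Oymak and Hassibi 2016).

**LEMMA 2.2.** *For every $\theta\in R^q$,*

$$r_G(\theta)\le R_q(\pi_\theta,\theta)\le1-\kappa_G.\tag{2.3}$$

PROOF. Put $u=\pi_\theta(\theta+Z)-\theta$. The projection property gives $|u|^2\le\langle u,Z\rangle$, and (1.2) gives $\langle u,\Pi_\theta Z\rangle\le0$. Thus $|u|^2\le|Z-\Pi_\theta Z|^2=|Z|^2-|\Pi_\theta Z|^2$. ∎

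**2.2. Properties of $\kappa(x)$.** We use two standard Gaussian inequalities (Boucheron, Lugosi and Massart 2013). By Sudakov's inequality, a set $A\subset R^q$ can be covered by $\exp[C\epsilon^{-2}(E\sup_{v\in A}\langle v,Z\rangle)^2]$ sets of diameter at most $\epsilon$. By concentration, a $\sigma$-Lipschitz function $f$ of $Z$ has variance at most $\sigma^2$ and satisfies $P(f\le Ef-u)\le e^{-u^2/2\sigma^2}$.

Let $\mathcal N(\epsilon)$ be the least number of sets of $d$-diameter at most $\epsilon$ that cover the unit ball. Every orbit in that ball meets $K(x)$. Applying Sudakov's inequality to $\{v\in K(x):|v|\le1\}$ and optimizing over $x$ gives

$$\log\mathcal N(\epsilon)\le Cq\kappa_G/\epsilon^2.\tag{2.4}$$

**THEOREM 2.3.** *If $|\xi|^2=qa$ and $\sigma>0$, then*

$$q^{-1}Ed^2(\xi+\sigma Z,\xi+\sigma Z')\le C\sigma[(a+\sigma^2)\kappa_G]^{1/2}\tag{2.5}$$

*and*

$$E\kappa(\xi+Z)\le C[(1+a)\kappa_G]^{1/3}.\tag{2.6}$$

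*Moreover, $\eta_G=q^{-1}Ed^2(Z,Z')$ satisfies $\eta_G\le C\kappa_G^{1/2}$ and $\kappa_G\le C\eta_G^{1/2}$.*

PROOF. Let $Y=\xi+\sigma Z$ and $\rho^2=2q(a+\sigma^2)$, so that $P(|Y|\le\rho)\ge1/2$. For $0<\epsilon\le1$ there is then a point $y$ with $P[d(Y,y)\le\epsilon\rho]\ge1/(2\mathcal N(\epsilon))$. Concentration, (2.4) and $q\kappa_G\ge1/2$ yield

$$\|d(Y,y)\|_2\le\epsilon\rho+\sigma+\sigma[2\log 2\mathcal N(\epsilon)]^{1/2}\le\epsilon\rho+C\sigma(q\kappa_G)^{1/2}/\epsilon .$$

Take $\epsilon^2=\sigma[\kappa_G/(a+\sigma^2)]^{1/2}$. The triangle inequality through $y$ proves (2.5), and in particular the bound on $\eta_G$.

Next fix $0<\epsilon\le1$. With $Z_0,Z_1,Z_2$ independent and standard normal, put

$$Y_i=\xi+(1-\epsilon^2)^{1/2}Z_0+\epsilon Z_i,\qquad i=1,2.$$

This pair can also be written $Y_1=\xi+Z$ and $Y_2=\xi+tZ+(1-t^2)^{1/2}W$, where $t=1-\epsilon^2$. Since $1-t^2\ge\epsilon^2$, Lemma 2.1(iii) gives $\epsilon|\Pi_{Y_1}W|\le d(Y_1,Y_2)+\epsilon^2|Z|$. Therefore

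$$[E\kappa(\xi+Z)]^{1/2}\le\epsilon^{-1}q^{-1/2}\|d(Y_1,Y_2)\|_2+\epsilon.\tag{2.7}$$

Let $b=(1+a)\kappa_G$, which we may suppose is at most 1. Applying (2.5) conditionally on $Z_0$ gives $q^{-1}Ed^2(Y_1,Y_2)\le C\epsilon b^{1/2}$. The choice $\epsilon=b^{1/6}$ in (2.7) proves (2.6).

When $\xi=0$, comparing $Y_1$ and $Y_2$ with an independent normal vector shows that $\|d(Y_1,Y_2)\|_2\le2(q\eta_G)^{1/2}$. The last assertion follows from (2.7) with $\epsilon=\min(1,\eta_G^{1/4})$. ∎

**2.3. Geometry of the orbits.** Let $\mathfrak g$ be the Lie algebra of $G$, a space of skew-symmetric matrices. The tangent space to the orbit at $x$ is $T_x=\mathfrak gx$. The codimension of a generic orbit, and its normalized version, are

$$\nu=q-\max_x\dim T_x,\qquad\gamma_G=\nu/q.$$

For $v\perp T_x$, define the shape operator $S_v$ on $T_x$ by

$$\langle S_vAx,Bx\rangle=\langle Av,Bx\rangle,\qquad A,B\in\mathfrak g.\tag{2.8}$$

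It is well defined and symmetric because $\langle v,[A,B]x\rangle=0$. The *mean curvature vector* $H(x)$ is the vector orthogonal to $T_x$ for which

$$\langle H(x),v\rangle=-\operatorname{tr}S_v,\qquad v\perp T_x.\tag{2.9}$$

If $v\in K(x)$, then $\langle v,e^{tA}x\rangle$ is largest at $t=0$. Its first two derivatives show that $v\perp T_x$ and that $S_v$ is positive semidefinite. In particular $\kappa_G\le\gamma_G$. The following converse is proved in Section 4.

**THEOREM 2.4.** *For every closed subgroup $G$ of $O(q)$,*

$$\gamma_G\log(1/\kappa_G)\le C\,(1+q^{-1}\log[G:G^0]).\tag{2.10}$$

## 3. The Full Model.

Now the orbit is unknown. Both estimators below use only the fact that the best equivariant estimate lies in a cone determined by the data.

**3.1. Estimation of $\xi$ by splitting.** Let $\tau=\kappa_G^{1/18}$ and $\lambda=(1+\tau^2)^{1/2}$. With $W$ independent of $X$, define

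$$U=X+\tau W,\qquad V=X-W/\tau,\qquad\hat\xi_K=E[\Pi_UV\mid X].\tag{3.1}$$

For $G=O(q)$, the projection regresses $V$ on the ray through $U$. For the group of all permutations, it is the isotonic regression of $V$ on $U$.

A set $\Theta$ is *star-shaped* if $s\Theta\subset\Theta$ for $0\le s\le1$. Write $M_q(\Theta)$ for the minimax risk on $\Theta$ among all estimators.

**THEOREM 3.1.** *For every closed subgroup $G$ of $O(q)$ and every $\xi\in B_q(c)$,*

$$R_q(\hat\xi_K,\xi)\le r_G(\xi/\lambda)+C(1+c)\kappa_G^{1/9}.\tag{3.2}$$

*Consequently, for every nonempty invariant star-shaped set $\Theta\subset B_q(c)$,*

$$\sup_{\xi\in\Theta}R_q(\hat\xi_K,\xi)\le M_q(\Theta)+C(1+c)\kappa_G^{1/9}.\tag{3.3}$$

PROOF. The vectors $U$ and $V$ are independent. Write $V=\xi+\sigma Z'$, where $\sigma^2=1+\tau^{-2}$. Let $v=\lambda m_{\xi/\lambda}(U/\lambda)$. Then $v\in K(U)$ by Lemma 2.1, $|v|\le|\xi|$, and $E|v-\xi|^2=q\lambda^2r_G(\xi/\lambda)$.

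Put $u=\Pi_UV$ and $T=|\Pi_UZ'|$. The inequality $\langle V-u,v-u\rangle\le0$ is equivalent to

$$|u-\xi|^2\le|v-\xi|^2-|u-v|^2+2\sigma\langle Z',u-v\rangle.$$

Since $\langle Z',u\rangle\le T(|\xi|+|u-v|)$, it follows that

$$|u-\xi|^2\le|v-\xi|^2+2\sigma|\xi|T+\sigma^2T^2-2\sigma\langle Z',v\rangle.$$

The last term has mean zero. By (2.6), $q^{-1}ET^2=E\kappa(U/\lambda)\le C[(1+c)\kappa_G]^{1/3}$. Jensen's inequality, with $r_G\le1$ and $\sigma^2\le2\kappa_G^{-1/9}$, now gives (3.2).

If $\xi\in\Theta$, the whole orbit of $\xi/\lambda$ lies in $\Theta$. Hence $r_G(\xi/\lambda)\le M_q(\Theta)$, which gives (3.3). ∎

**3.2. Estimation of $\xi$ by mean curvature.** The benchmark in (3.2) is evaluated at a slightly weakened signal. When orbits have small codimension, this concession can be removed, along with the tuning constant. Define

$$\hat\xi_H=\Pi_X[X+H(X)].\tag{3.4}$$

For $G=O(q)$ this is $[1-(q-1)/|X|^2]_+X$, a positive-part Stein estimator. For symmetric matrices under orthogonal conjugation, it keeps the eigenvectors of $X$ and replaces the ordered eigenvalues $x_i$ by the isotonic regression of $x_i-\sum_{j\ne i}(x_i-x_j)^{-1}$.

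**THEOREM 3.2.** *For every closed subgroup $G$ of $O(q)$ and every $\xi\in B_q(c)$,*

$$0\le R_q(\hat\xi_H,\xi)-r_G(\xi)\le C(1+c)\,[\gamma_G\log(e/\gamma_G)]^{1/3}.\tag{3.5}$$

The proof, in Section 4, uses no classification of groups and no random matrix theory. Its main point is that orbit volume, followed along a normal line, is bounded below by a polynomial with real roots.

**3.3. Estimation of risk.** We center the bootstrap where its resamples fall closest to the orbit of the data. Let $\hat\xi_B$ be a measurable minimizer of

$$D(\theta)=E[d^2(\theta+W,X)\mid X].\tag{3.6}$$

One exists because $D$ is continuous and tends to infinity with $|\theta|$. For $G=O(q)$, criterion (3.6) matches the length of the resample to the length of $X$, as Beran's choice of center does. The bootstrap estimate of the risk of $\psi$ is $R_q(\psi,\hat\xi_B)$.

For $L\ge1$, let $\Psi_L$ be the class of equivariant $L$-Lipschitz maps $\psi:R^q\to R^q$ with $|\psi(0)|\le Lq^{1/2}$. Let $\Psi_L'$ consist of the members that are gradients. The class $\Psi_1'$ contains every penalized least squares estimator whose penalty is lower semicontinuous, convex, invariant and minimized at the origin.

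**THEOREM 3.3.** *For every closed subgroup $G$ of $O(q)$ and every $\xi\in B_q(c)$,*

$$E_\xi\sup_{\psi\in\Psi_L}|R_q(\psi,\hat\xi_B)-R_q(\psi,\xi)|\le CL^2(1+c)\kappa_G^{1/8}\tag{3.7}$$

*and*

$$E_\xi\sup_{\psi\in\Psi_L'}\bigl|R_q(\psi,\hat\xi_B)-q^{-1}|\psi(X)-\xi|^2\bigr|\le CL^2(1+c)\kappa_G^{1/8}.\tag{3.8}$$

The suprema are inside the expectations. Thus, when $\kappa_G\to0$, the bootstrap estimates the realized loss consistently even if the penalty is chosen after looking at the data.

**3.4. The characterization.** Consider groups $G=G_q$, where $q$ runs through any infinite set of dimensions. Call a sequence of equivariant estimators $\psi_q$ *regular* if

$$R_q(\psi_q,\xi_q)-R_q(\psi_q,\xi_q')\to0$$

whenever $|\xi_q|^2=O(q)$ and $|\xi_q-\xi_q'|^2=o(q)$. Every sequence in $\Psi_L$ is regular. So is every orthogonally equivariant sequence that is regular in Beran's sense.

**THEOREM 3.4.** *For any sequence of closed subgroups $G$ of $O(q)$, the following statements are equivalent. In (c) to (f) and (h), one estimator must serve for every finite $c>0$.*

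(a) *$\kappa_G\to0$.*

(b) *Independent noise vectors can be aligned: $q^{-1}E\min_{g\in G}|Z-gZ'|^2\to0$.*

(c) *Some $\hat\xi$ satisfies $\sup_{\xi\in\Theta}R_q(\hat\xi,\xi)-M_q(\Theta)\to0$, uniformly over nonempty invariant star-shaped sets $\Theta\subset B_q(c)$.*

(d) *Some $\hat\xi$ satisfies $R_q(\hat\xi,\xi)\le R_q(\psi_q,\xi)+o(1)$, uniformly on $B_q(c)$, for every regular equivariant sequence $\psi_q$.*

(e) *Some $\hat\xi$ satisfies $\int_0^1[R_q(\hat\xi,s\xi)-r_G(s\xi)]\,ds\le o(1)$, uniformly on $B_q(c)$.*

(f) *For some center $\hat\xi$ and every $L$, $\sup_{\psi\in\Psi_L}|R_q(\psi,\hat\xi)-R_q(\psi,\xi)|\to0$ in probability, uniformly on $B_q(c)$.*

*If $\log[G:G^0]=O(q)$, and in particular if $G$ is connected, these are also equivalent to each of the following.*

(g) *$\gamma_G\to0$.*

(h) *Some $\hat\xi$ satisfies $R_q(\hat\xi,\xi)\le r_G(\xi)+o(1)$, uniformly on $B_q(c)$.*

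*When the statements hold, $\hat\xi_K$ serves in (c), (d) and (e), $\hat\xi_B$ in (f), and $\hat\xi_H$ in (h).*

For all groups, (g) implies (h) and (h) implies (a). We have not proved that (a) implies (h) when the number of components grows faster than exponentially. In that case our results are (c), (d) and the averaged form (e).

**Examples.** In the first four examples the number of components is at most exponential, so counting dimensions settles every statement in the theorem.

1. Let $O(n)$ act on $n\times m$ matrices from the left. Then $\nu=m(m+1)/2$ if $m\le n$, and $\nu\ge q/2$ otherwise. The statements hold exactly when $m/n\to0$.

2. Let $O(n)\times O(m)$ act on both sides. Then $\nu=\min(n,m)$, and the statements hold for all shapes.

3. Let $O(n_1)\times O(n_2)\times O(n_3)$ act on three-way arrays, with $2\le n_1\le n_2\le n_3$ and $m=n_1n_2$. If $m\le n_3$, subtracting the dimensions of the first two factors in Example 1 gives $m^2/4\le\nu\le m^2$. If $m>n_3$, then $\nu\ge q-\dim G\ge(1/4-o(1))q$. The statements hold exactly when $n_1n_2/n_3\to0$. They all fail for cubical arrays.

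4. A finite group of order $e^{O(q)}$ has $\gamma_G=1$, and the statements all fail. This covers sign changes, cyclic shifts, and relabeling the vertices of a weighted graph.

5. For the group of all permutations, a generic $K(x)$ is a monotone cone, whose statistical dimension is $\sum_{i\le q}1/i$ (Amelunxen et al. 2014). So (a) holds although $\gamma_G=1$. Some restriction on the number of components is therefore needed for (g).

## 4. Proofs.

PROOF OF THEOREM 2.4. It suffices to show that every connected group satisfies

$$\log\mathcal N(\epsilon)\ge(\nu/2)\log(1/\epsilon)-Cq,\qquad0<\epsilon\le1.\tag{4.1}$$

Indeed, $G$ and $G^0$ have the same $\nu$, and a set of diameter $\epsilon/2$ for $G$ is a union of $[G:G^0]$ sets of diameter at most $\epsilon$ for $G^0$. Comparing (4.1) with (2.4) at $\epsilon=\kappa_G^{1/2}$ then gives (2.10).

So let $G$ be connected. It is the product of a central torus and a semisimple group $G_1$, which is a commuting product of simple factors. Write $\|\cdot\|$ for operator norm. By a *defining* representation we mean the standard representation, or its dual, of $SO(n)$, $SU(n)$ or $Sp(n)$ of rank greater than 11.

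*Step 1: removing large factors.* Suppose that a simple factor acts only through defining and trivial representations. On the complement of its fixed space it acts by left multiplication on real, complex or quaternionic $n\times m$ matrices. The rest of $G$ commutes with it, and so acts there by right multiplication.

If $n>m+1$, delete all but the first $m+1$ rows, and replace the factor by the corresponding group of size $m+1$. This leaves $d$ unchanged on the smaller space. The reason is that, for either group, the maximum of $\operatorname{Re}\operatorname{tr}(gxy^*)$ over $g$ is the sum of the singular values of the singular matrix $xy^*$. Hence $\mathcal N$ does not increase.

Nor does $\nu$ decrease. At a point of the smaller space whose matrix has rank $m$, the tangent space to the original orbit contains the new tangent space and all the deleted directions.

Each such operation lowers $q$ and preserves connectedness. We may therefore assume that $n\le m+1$ for every factor of this kind.

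*Step 2: covering $G_1$.* We claim that $\dim G_1\le Cq$ and that $G_1$ is covered by $e^{Cq}\epsilon^{-\dim G_1}$ operator-norm balls of radius $\epsilon$.

Split $R^q$ into $G$-irreducible subspaces $V_1,\dots,V_J$. An irreducible constituent of the complexification of $V_j$ is, for $G_1$, a tensor product $U_1\otimes\cdots\otimes U_l$ of nontrivial irreducible representations of distinct simple factors. Order their dimensions as $n_1\ge\dots\ge n_l\ge2$. We say that the factor $S$ acting on $U_i$ *occurs in position* $i$.

Let $w_i\ge1$ be the least constant such that $\|A\|\le w_i\|\operatorname{ad}A\|$ on $U_i$ for all $A$ in the Lie algebra of $S$. The weights of $U_i$ average to zero and are linked by steps that are roots, so $w_i\le n_i$. For a defining representation $w_i=1$, and for a constituent of a tensor product of two defining representations $w_i\le2$.

We use a standard consequence of Weyl's dimension formula (see also the tables in Lübeck 2001). For a classical simple group of rank $r>11$, a nontrivial irreducible representation that is not defining either has dimension greater than $r^3/8$, or is a constituent of a tensor product of two defining ones and has dimension at least $r^2/2$. All other simple groups have bounded dimension. It follows that

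$$\dim S\cdot\log(2w_i)\le\begin{cases}Cn_i^2&\text{if }U_i\text{ is defining},\\ Cn_i&\text{otherwise.}\end{cases}\tag{4.2}$$

Let $\omega_S$ be the largest value of $2^iw_i$ over the occurrences of $S$. We show that

$$\sum_S\dim S\cdot\log\omega_S\le Cq.\tag{4.3}$$

By (4.2), an occurrence in position $i\ge2$ of $V_j$ contributes at most $Ci\,n_i^2\le Ci\,2^{-i}\dim V_j$. A nondefining occurrence in position 1 contributes at most $C\dim V_j$. These bounds sum to $Cq$ and account for every factor that has such an occurrence. The remaining factors occur only in position 1, so they act on mutually orthogonal subspaces. Each has $\omega_S=2$, and by Step 1 its dimension is at most $C$ times that of its subspace. This proves (4.3).

Every element of $S$ equals $\exp A_S$ for some $A_S$ with $\|\operatorname{ad}A_S\|\le2\pi$. The exponential is 1-Lipschitz on skew-symmetric matrices, and $\|\sum_SA_S\|\le\max_S\omega_S\|\operatorname{ad}A_S\|$. Volumetric nets in the Lie algebras therefore cover $G_1$ by $\prod_S(C\omega_S/\epsilon)^{\dim S}$ balls. The claim follows from (4.3).

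*Step 3: counting orbits.* This count is in the manner of Szarek (1998). Let $|x|\le1$, and let the stabilizer of $x$ in $G_1$ have dimension $h$. We have $\|e^A-e^B\|\ge\|A-B\|/3$ when $\|A\|,\|B\|\le1/2$. So the stabilizer contains at least $(C\epsilon)^{-h}$ elements $h_l$ that are $3\epsilon$-separated.

If the points $g_ix$ are $3\epsilon$-separated, so are all the products $g_ih_l$. Since $\dim G_1-h\le q-\nu$, Step 2 shows that there are at most $e^{Cq}\epsilon^{-(q-\nu)}$ such points.

The central torus acts on each $V_j$ through at most a circle. Hence the $\epsilon$-neighborhood of $Gx$ is covered by $e^{Cq}\epsilon^{-(q-\nu+J)}$ Euclidean balls of radius $5\epsilon$. Comparing volumes gives

$$\log\mathcal N(\epsilon)\ge(\nu-J)\log(1/\epsilon)-Cq.$$

On the other hand, the lengths of the components of $x$ in $V_1,\dots,V_J$ define an invariant 1-Lipschitz map onto an orthant of the unit ball of $R^J$. Thus $\mathcal N(\epsilon)\ge(2\epsilon)^{-J}$. Averaging the two bounds gives (4.1). ∎

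PROOF OF THEOREM 3.2. We recall the facts about principal orbits that are needed (Bredon 1972, Chapter IV). The principal points, those whose stabilizer $G_x$ is minimal up to conjugacy, form an open invariant set $\Omega$ of full measure. For $x\in\Omega$, the orbit has dimension $q-\nu$ and $G_x$ fixes every vector orthogonal to $T_x$.

Let $A(x)$ be the $(q-\nu)$-dimensional volume of $Gx$. The quotient map on $\Omega$ is a Riemannian submersion. So, for an invariant Borel set $E\subset\Omega$, the integral $\int_Edx/A(x)$ is the $\nu$-dimensional Hausdorff measure of $E/G$ in the metric $d$.

Fix $\xi\in B_q(c)$ and put $\rho^2=2q(1+c)$. Let $p$ be the density of $g\xi+Z$ with $g$ uniform on $G$. Write $m=m_\xi$ and $s=\nabla\log p=m-x$. Convexity of $\phi_\xi$ gives

$$\log p(x+u)\ge\log p(x)+\langle s(x),u\rangle-|u|^2/2.\tag{4.4}$$

All the expectations below are of invariant functions, so we may take $X$ to have density $p$.

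*Step 1: volume along normal lines.* Let $x\in\Omega$ and $v\perp T_x$. If $G_{x+tv}=G_x$, then $gx\mapsto g(x+tv)$ is a diffeomorphism of orbits with constant Jacobian. By (2.8), its differential at $x$, followed by projection onto $T_x$, is $I+tS_v$. Consequently

$$A(x+tv)\ge|\det(I+tS_v)|\,A(x).\tag{4.5}$$

The condition on stabilizers holds for all $t$ outside a discrete set. To see this, note that $G_x\subset G_{x+tv}$ always, and that the line is normal to the orbit of each of its points $y=x+t_0v$. For $t$ close to $t_0$, the point $y$ is the unique nearest point of $Gy$ to $x+tv$. An element of $G$ that fixes $x+tv$ therefore fixes $y$. If $t\ne t_0$, it fixes the whole line, and so fixes $x$.

*Step 2: the density of the orbit has no high peaks.* Put

$$F=pA,\qquad Q=\int_{|x|\le2\rho}dx/A(x).$$

We use a contraction argument of Bishop–Gromov type. Fix $y\in\Omega$ with $|y|\le2\rho$, and let $\delta=\nu/(4\rho^2)$. For $v,v'\in K(y)$, definition (1.2) gives $\langle y-gy,v-gv'\rangle\ge0$. Hence

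$$|(y+\delta v)-g(y+\delta v')|^2\ge|y-gy|^2+\delta^2|v-gv'|^2.\tag{4.6}$$

Let $E$ be the union of the orbits of $y+\delta v$ over $v\in K(y)$ with $|v|\le2\rho$. Taking $v'=v$ in (4.6) shows that $G_{y+\delta v}=G_y$, so $E\subset\Omega$. Since $S_v$ is positive semidefinite, (4.4) and (4.5) give $F\ge F(y)e^{-3\nu}$ on $E$.

By (4.6), the map $G(y+\delta v)\mapsto Gv$ is well defined and $\delta^{-1}$-Lipschitz. By Lemma 2.1(i), its range contains every orbit in the ball of radius $2\rho$. Thus $\int_Edx/A\ge\delta^\nu Q$, and

$$1\ge\int_Ep\,dx=\int_EF\,\frac{dx}{A}\ge F(y)e^{-3\nu}\delta^\nu Q.\tag{4.7}$$

For $x\in\Omega$ with $|x|\le\rho$, define

$$\Lambda(x)=\sup\{\log[F(y)/F(x)]:y\in\Omega,\ |y|\le2\rho\}\ge0.$$

We have $E[1/(QF(X));|X|\le2\rho]=1$ and $\log u\le u$. Therefore (4.7) implies

$$E[\Lambda(X);|X|\le\rho]\le1+\nu[3+\log(4\rho^2/\nu)]\le C\rho^2\gamma_G\log(e/\gamma_G).\tag{4.8}$$

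*Step 3: comparing $H$ with $s$ on the cone.* Let $x\in\Omega$ with $|x|\le\rho$. We claim that, for every $\epsilon>0$ and every $v\in K(x)$ with $|v|\le\rho$,

$$\langle H(x)-s(x),v\rangle\le\Lambda(x)/\epsilon^2+12\rho^2\epsilon.\tag{4.9}$$

Put $b=-\langle s(x),v\rangle\le2\rho^2$, and let $\alpha_i\ge0$ be the eigenvalues of $S_v$. The left side of (4.9) is $b-\sum\alpha_i$, so we may suppose that $\sum\alpha_i\le b$.

For almost every $t\in[0,1]$, applying (4.4) and (4.5) at $x-tv$ gives

$$\sum_i\log|1-t\alpha_i|\le\Lambda(x)-bt+\rho^2t^2/2.$$

For $t\ge1$, the same sum is at most $t\sum\alpha_i\le bt$. In both cases,

$$\sum_i\log|1-t\alpha_i|\le\Lambda(x)-bt+4\rho^2\min(t,t^2).\tag{4.10}$$

For $\alpha\ge0$, the Poisson formula in the upper half-plane gives

$$\frac2\pi\int_0^\infty\frac{\log|1-\alpha u^2|}{u^2+\epsilon^2}\,du=\frac{\log(1+\alpha\epsilon^2)}{\epsilon}.$$

Differentiate in $\epsilon$, and put $w(u)=4\epsilon/[\pi(u^2+\epsilon^2)^2]$. Since $\log(1+z)\ge z/(1+z)$,

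$$\int_0^\infty w(u)\log|1-\alpha u^2|\,du=\frac{\log(1+\alpha\epsilon^2)}{\epsilon^2}-\frac{2\alpha}{1+\alpha\epsilon^2}\ge-\alpha.$$

On $(0,\infty)$ we have $\int w=\epsilon^{-2}$, $\int u^2w=1$ and $\int\min(u^2,u^4)w\le3\epsilon$. Set $t=u^2$ in (4.10) and integrate against $w$. The result is $-\sum\alpha_i\le\Lambda(x)/\epsilon^2-b+12\rho^2\epsilon$, which is (4.9).

*Step 4: the risk.* By (2.9), $\langle H,v\rangle\le0$ for $v\in K(X)$. So $|\hat\xi_H|^2=\langle X+H,\hat\xi_H\rangle\le\langle X,\hat\xi_H\rangle$, whence $|\hat\xi_H|\le|X|$.

Since $\hat\xi_H$ is equivariant and $m$ is the posterior mean, the difference in (3.5) equals $q^{-1}E|\hat\xi_H-m|^2$. Since $m\in K(X)$, the projection property gives

$$|\hat\xi_H-m|^2\le\langle H-s,\hat\xi_H-m\rangle=\langle H-s,\hat\xi_H\rangle+\langle s,m\rangle+\operatorname{tr}S_m.\tag{4.11}$$

Differentiating $m(gx)=gm(x)$ shows that $S_m$ is the compression of $\nabla m$ to $T_x$. As $\nabla m$ is positive semidefinite, $\operatorname{tr}S_m\le\operatorname{div}m$. Integration by parts gives $E[\langle s,m\rangle+\operatorname{div}m]=0$. The last two terms of (4.11) together thus have nonpositive expectation.

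When $|X|\le\rho$, the first term is bounded by (4.9). When $|X|>\rho$, it is at most $2|X|^2$. On that event $|X|^2\le4(|X|^2-E|X|^2)^2/\rho^2$, and $\operatorname{Var}|X|^2\le2\rho^2$, so the event contributes at most 16. With (4.8),

$$E|\hat\xi_H-m|^2\le C\rho^2[\epsilon^{-2}\gamma_G\log(e/\gamma_G)+\epsilon]+16.$$

Take $\epsilon^3=\gamma_G\log(e/\gamma_G)$ and use $\gamma_G\ge1/q$. ∎

PROOF OF THEOREM 3.3. Put $b=[(1+c)\kappa_G]^{1/4}$. By (2.5),

$$\|d(\xi+\sigma Z,\xi+\sigma Z')\|_2\le Cbq^{1/2},\qquad1\le\sigma\le2.\tag{4.12}$$

For $\psi\in\Psi_L$, let $h(y)=|\psi(y)-y|^2$. This function is invariant, and

$$|h(y)-h(y')|\le CL^2[q^{1/2}+|y|+d(y,y')]\,d(y,y').\tag{4.13}$$

The loss at any parameter $\theta$ is

$$|\psi(\theta+Z)-\theta|^2=h(\theta+Z)+2\langle\psi(\theta+Z),Z\rangle-2\langle\theta,Z\rangle-|Z|^2.\tag{4.14}$$

To handle the second term, let $\psi_\epsilon(y)=E\psi(y+\epsilon W)$. Then $|\psi_\epsilon-\psi|\le L\epsilon q^{1/2}$, and Stein's identity gives

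$$|E\langle\psi(\theta+Z),Z\rangle-E\operatorname{div}\psi_\epsilon(\theta+Z)|\le L\epsilon q.$$

The function $\operatorname{div}\psi_\epsilon(y)=\epsilon^{-1}E\langle\psi(y+\epsilon W),W\rangle$ is invariant and $(Lq^{1/2}/\epsilon)$-Lipschitz.

Let $\Delta=\Delta(\theta)=q^{-1/2}\|d(\theta+Z,\xi+Z')\|_2$, and take $\epsilon=\Delta^{1/2}$. Comparing the expectations of (4.14) at $\theta$ and at $\xi$ yields

$$\sup_{\psi\in\Psi_L}|R_q(\psi,\theta)-R_q(\psi,\xi)|\le CL^2[\Delta^2+(1+c)^{1/2}\Delta+\Delta^{1/2}].\tag{4.15}$$

The triangle inequality through $X$ and the definition of $\hat\xi_B$ give

$$q^{1/2}\Delta(\hat\xi_B)\le D(\hat\xi_B)^{1/2}+D(\xi)^{1/2}\le2D(\xi)^{1/2}.$$

Hence $E\Delta^2(\hat\xi_B)\le Cb^2$ by (4.12). Now (3.7) follows from (4.15).

For (3.8), it remains to compare loss with risk at $\xi$. By Jensen's inequality, it is enough to bound the expected supremum over $\Psi_L'$ of the change in (4.14), at $\theta=\xi$, when $Z$ is replaced by $Z'$.

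By (4.12) and (4.13), the first term contributes at most $CL^2q[b^2+(1+c)^{1/2}b]$. The last two contribute at most $C[q(1+c)]^{1/2}\le Cqb^2$.

For the second term write $\psi=\nabla f$. Equivariance of $\psi$ makes $f$ invariant, so

$$|f(y)-f(y')|\le L(q^{1/2}+|y|+|y'|)\,d(y,y').$$

Moreover, $\langle\psi(\xi+Z),Z\rangle$ is within $L\epsilon|Z|^2/2$ of

$$\epsilon^{-1}[f(\xi+(1+\epsilon)Z)-f(\xi+Z)].$$

For $\epsilon\le1$, (4.12) therefore bounds the contribution of this term by $CLq[\epsilon+(1+c)^{1/2}b/\epsilon]$. The choice $\epsilon=\kappa_G^{1/8}$ completes the proof. ∎

PROOF OF THEOREM 3.4. Theorem 2.3 shows that (a) and (b) are equivalent.

*Sufficiency of* (a). Statements (c) and (f) follow from (3.3) and (3.7). Since $\lambda\to1$, a regular equivariant sequence satisfies

$$r_G(\xi/\lambda)\le R_q(\psi_q,\xi/\lambda)=R_q(\psi_q,\xi)+o(1)$$

uniformly on $B_q(c)$. So (3.2) gives (d). It also gives (e), because

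$$\int_0^1r_G(s\xi/\lambda)\,ds\le\lambda\int_0^1r_G(s\xi)\,ds\le\int_0^1r_G(s\xi)\,ds+\lambda-1.$$

*Each of* (c), (d), (e) *implies* (a). Fix $c=2a$ and any estimator $\hat\xi$. Projecting it onto $B_q(c)$ does not increase its risk on that ball. If $\xi$ has the $N(0,aI)$ distribution, the Bayes risk for estimating $s\xi$ is $as^2/(1+as^2)$. For the projected estimator, the event $\xi\notin B_q(c)$ contributes $o(1)$ to the average risk, uniformly in $0\le s\le1$. Hence there are $\xi_q\in B_q(c)$ with

$$\int_0^1R_q(\hat\xi,s\xi_q)\,ds\ge\beta(a)-o(1),\qquad\beta(a)=\int_0^1\frac{as^2}{1+as^2}\,ds.\tag{4.16}$$

In particular, some $\theta_q\in B_q(c)$ has $R_q(\hat\xi,\theta_q)\ge\beta(a)-o(1)$. Since $\beta(a)\to1$ as $a\to\infty$, it suffices to derive $\limsup\kappa_G\le1-\beta(a)$.

Under (e), this follows from (4.16) and Lemma 2.2. Under (d), it follows by comparing $\hat\xi$ with the regular sequence $\pi_{\theta_q}$ at $\theta_q$.

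Under (c), take $\Theta=\{sg\theta_q:0\le s\le1,\ g\in G\}$. We need only show that $M_q(\Theta)\le1-\kappa_G+o(1)$, which is trivial if $\theta_q=0$. Otherwise let

$$\hat\rho^2=[|X|^2-q]_+,\qquad u=\pi_{\hat\rho\theta_q/|\theta_q|}(X).$$

For $\xi\in\Theta$, compare the estimator $u$ with $u'=\pi_\xi(X)$. The two convex hulls are within Hausdorff distance $h=|\hat\rho-|\xi||$ of each other. The projection property gives

$$|u-u'|^2=\langle X-u',u-u'\rangle+\langle X-u,u'-u\rangle\le h(|X-u'|+|X-u|).$$

Since $Eh^2\le E|\hat\rho^2-|\xi|^2|=O(q^{1/2})$, we obtain $E|u-u'|^2=O(q^{3/4})$ uniformly on $\Theta$. Lemma 2.2 now gives the required bound on $M_q(\Theta)$.

(f) *implies* (a). Fix $a>0$ and an integer $k\ge1$, and put $t=a/(1+a)$. Generate a Markov chain by

$$\xi_0\sim N(0,aI),\qquad X_i\sim N(\xi_{i-1},I),\qquad\xi_i\sim N(tX_i,tI),\qquad1\le i\le k.$$

The last distribution is the posterior. So $(\xi_{i-1},X_i)$ and $(\xi_i,X_i)$ have the same law, and the bootstrap computed from $X_i$ must be correct for both parameters.

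By (f), with probability tending to one, all the $\xi_i$ lie in $B_q(2a)$ and

$$|R_q(\psi,\xi_k)-R_q(\psi,\xi_0)|\le1\quad\text{for every }\psi\in\Psi_L,$$

where $L=1+(2a)^{1/2}$. On this event, take $\psi=\pi_{\xi_0}$. Its risk at $\xi_k$ is at most 2, and it takes values in $\operatorname{conv}G\xi_0$. Therefore $\operatorname{dist}(\xi_k,\operatorname{conv}G\xi_0)\le(2q)^{1/2}$.

Now $\xi_k=t^k\xi_0+[a(1-t^{2k})]^{1/2}W$, with $W$ independent of $\xi_0$. Lemma 2.1(iii) gives

$$[a(1-t^{2k})]^{1/2}\,|\Pi_{\xi_0}W|\le(2q)^{1/2}+(1-t^k)(2aq)^{1/2}.$$

Given $\xi_0$, the variable $|\Pi_{\xi_0}W|$ has second moment at least $q\kappa_G$ and variance at most 1. It therefore exceeds $(q\kappa_G)^{1/2}-3$ with probability at least $3/4$. Consequently

$$\limsup_{q\to\infty}\kappa_G^{1/2}\le\frac{2^{1/2}+(1-t^k)(2a)^{1/2}}{[a(1-t^{2k})]^{1/2}}.$$

As $a\to\infty$, the right side tends to $k^{-1/2}$. Since $k$ is arbitrary, (a) follows.

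Finally, if $\log[G:G^0]=O(q)$, then (a) implies (g) by Theorem 2.4. Theorem 3.2 shows that (g) implies (h), and (h) plainly implies (e). ∎

## REFERENCES

AMELUNXEN, D., LOTZ, M., MCCOY, M. B. and TROPP, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3** 224–294.

BERAN, R. Stein estimation in high dimensions and the bootstrap. Technical report, University of California, Berkeley.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BREDON, G. E. (1972). *Introduction to Compact Transformation Groups.* Academic Press, New York.

BROWN, L. D., GREENSHTEIN, E. and RITOV, Y. (2013). The Poisson compound decision problem revisited. *J. Amer. Statist. Assoc.* **108** 741–749.

EATON, M. L. (1987). Group induced orderings with some applications in statistics. *CWI Newsletter* **16** 3–31.

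EFRON, B. and MORRIS, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* **59** 335–347.

GAVISH, M. and DONOHO, D. L. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* **63** 2137–2152.

GREENSHTEIN, E. and RITOV, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* **57** 266–275.

IGNATIADIS, N., SAHA, S., SUN, D. L. and MURALIDHARAN, O. (2019). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. arXiv:1911.05970.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

LIANG, Y. and HAN, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

LÜBECK, F. (2001). Small degree representations of finite Chevalley groups in defining characteristic. *LMS J. Comput. Math.* **4** 135–169.

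MCCORMACK, A. and HOFF, P. (2021). Equivariant estimation of Fréchet means. arXiv:2104.03397.

OYMAK, S. and HASSIBI, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* **16** 965–1029.

POURKAMALI, F. and MACRIS, N. (2024). Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.

ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Prob.* 131–148. Univ. California Press.

STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206. Univ. California Press.

STEIN, C. (1975). Estimation of a covariance matrix. Rietz Lecture, IMS Annual Meeting, Atlanta.

SZAREK, S. J. (1998). Metric entropy of homogeneous spaces. *Banach Center Publ.* **43** 395–410.

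WU, B., WEINSTEIN, E. N. and BLEI, D. M. (2025). Bayesian empirical Bayes: simultaneous inference from probabilistic symmetries. arXiv:2512.16239.
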